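# On the approximability of maximum weighted irredundant sets in degenerate graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On $k$-degenerate graphs, the heaviest class of a greedy coloring approximates the *maximum weighted irredundant set* (MWIS) problem within a factor $k+1$. We prove that this is nearly optimal: for every sufficiently large fixed $k$, the problem is NP-hard to approximate within $k/2^{O(\log^* k)}$. The same holds for weighted upper domination. We also show that, for fixed $k$, the unweighted irredundance problem has a randomized polynomial-time algorithm with ratio $O(k(\log\log k/\log k)^{1/4})$. Consequently, unless $\mathrm{NP}=\mathrm{RP}$, on $k$-degenerate graphs the MWIS problem is harder to approximate than both its unweighted version and the maximum weighted stable set problem, by factors that tend to infinity with $k$.

2020 *Mathematics Subject Classification.* Primary 05C69; Secondary 68Q17, 68W25.

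*Key words and phrases.* weighted irredundant set, degeneracy, hardness of approximation, induced matching.

## 1. Introduction

Stable sets, minimal dominating sets and irredundant sets define the three maximization problems of the domination chain. A recurring question is how their computational difficulties compare; see the survey [5]. Katz and Severín [12] studied the weighted irredundance problem, reduced it to the weighted stable set problem, and proposed a heuristic that they evaluated experimentally. This work asks what an efficient algorithm can guarantee for this problem on sparse graphs, and whether the weights change the answer.

Let $G=(V,E)$ be a simple graph with positive integer weights $w$ on its vertices. We write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$, and $w(D)$ for the total weight of $D\subseteq V$. A *private vertex* of $v\in D$ is an element of $N[v]-N[D-\{v\}]$. The set $D$ is *irredundant* if each of its members has a private vertex, and *dominating* if $N[D]=V$. The maximum weights of a stable set, a minimal dominating set and an irredundant set satisfy
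$$\alpha_w(G)\le\Gamma_w(G)\le \mathrm{IR}_w(G).$$
As in [12], the problems associated with the first two parameters are called MWSS and WUDS. The third is our subject.

**Maximum Weighted Irredundant Set (MWIS) Problem.** Given $G$ and $w$, find an irredundant set of weight $\mathrm{IR}_w(G)$.

With unit weights this is the *upper irredundant set* (UIS) problem, and its optimum is $\mathrm{IR}(G)$. An algorithm has *ratio* $\rho$ if it returns a feasible set whose weight is at least $1/\rho$ times the optimum. For randomized algorithms, this refers to the expected weight.

A graph is *$k$-degenerate* if each of its nonempty subgraphs has a vertex of degree at most $k$. This is a natural restriction in the service allocation model of [12], where vertices are areas of a city and weights are profits: an area may border many others, but every part of the map is sparse. On such graphs a greedy coloring gives ratio $k+1$ for the MWIS problem, without using irredundance at all.

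Our main result, Theorem 3.2, is that very little more can be done. For every sufficiently large fixed $k$, it is NP-hard to achieve ratio
$$k/2^{O(\log^* k)},$$
where $\log^*k$ is the number of times $\log_2$ must be applied to $k$ to reach a value at most $1$. The denominator grows more slowly than any fixed iterate of the logarithm.

In contrast, the MWSS problem admits ratio $O(k\log\log k/\log k)$ on these graphs, by a theorem of Halldórsson [10]. We show that the UIS problem admits randomized ratio $O(k(\log\log k/\log k)^{1/4})$ for fixed $k$. Unless $\mathrm{NP}=\mathrm{RP}$, both are therefore strictly easier to approximate than the MWIS problem when $k$ is large.

The closest earlier lower bounds known to us concern graphs of maximum degree $\Delta$. Chalermsook, Laekhanukit and Nanongkai [8] proved hardness $\Delta^{1-\varepsilon}$ for induced matchings in bipartite graphs, unless $\mathrm{NP}=\mathrm{ZPP}$. For stable sets, Austrin, Khot and Safra [2] proved hardness $\Omega(\Delta/\log^2\Delta)$ under the Unique Games Conjecture, and Bhangale and Khot [6] removed that conjecture. Our instances have unbounded maximum degree, and Theorem 4.1 shows that degeneracy cannot be replaced by maximum degree in our bound, unless $\mathrm{NP}=\mathrm{RP}$.

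Section 2 translates between irredundant sets and induced matchings. Section 3 proves the hardness theorem. Section 4 presents the algorithm and compares the three problems.

## 2. Basic properties of irredundant sets in degenerate graphs

We start with two elementary facts.

**Lemma 2.1.**

(a) *In a $k$-degenerate graph, a maximal stable set of weight at least $w(V)/(k+1)$ can be found in polynomial time. This gives ratio $k+1$ for the MWIS and WUDS problems.*

(b) *For any graph $G$ and any $V_0\subseteq V$, every irredundant set of $G-V_0$ is irredundant in $G$, and $\mathrm{IR}(G)\le \mathrm{IR}(G-V_0)+|V_0|$.*

*Proof.* For (a), color greedily with $k+1$ colors and extend the heaviest class to a maximal stable set. Such a set is a minimal dominating set and is irredundant.

For (b), private vertices in $G-V_0$ remain private in $G$. Conversely, let $D$ be irredundant in $G$ and choose a private vertex $p_v$ for each $v\in D$. The sets $\{v,p_v\}$ are pairwise disjoint, so at most $|V_0|$ of them meet $V_0$. The other members of $D$ form an irredundant set of $G-V_0$. □

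Let $H$ be a bipartite graph with sides $X$ and $Y$, whose elements we call *sites* and *points*, respectively. A matching is *induced* if its ends span no other edge. Its weight is the total weight of its sites, and $\mathrm{im}_w(H)$ denotes the maximum weight of an induced matching.

Given $G$, let $H_G$ have two copies of $V$ as its sides, with site $u$ adjacent to point $v$ when $v\in N[u]$. The irredundant sets of $G$ are exactly the site sets of the induced matchings of $H_G$. This observation appears in [9]. It is also the content of [12, Theorem 3.1], since the graph $G'$ constructed there is the square of the line graph of $H_G$.

To go in the opposite direction, we put weights on the points too. A *$k$-system* is a bipartite graph $H$ with positive rational weights $w$ on $X\cup Y$ such that:

- every site has degree at most $k$;
- $w(X)=w(Y)=1$;
- $w(x)\le w(y)$ for every edge $xy$ with $x\in X$ and $y\in Y$.

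**Lemma 2.2.** *Let $H$ be a $k$-system whose weights have common denominator $b$. One can construct in polynomial time a $2k$-degenerate graph $G=(V,E)$ with positive integer weights $w'\le 2kb$ such that*
$$\tfrac12\,\mathrm{im}_w(H)\,w'(V)\le\Gamma_{w'}(G)\le \mathrm{IR}_{w'}(G)\le\big(\mathrm{im}_w(H)+2/k\big)\,w'(V).$$

*Proof.* Take $k$ disjoint copies of $H$. For each site $x$, add a vertex $x^0$, and make $x^0$ and the $k$ copies of $x$ into a clique $K_x$. The vertices of these cliques have degree at most $2k$, and the other vertices form a stable set. Hence $G$ is $2k$-degenerate.

Put $b'\doteq 2kb$. Give each copy of $x$ the weight $b'w(x)$, and give weight $1$ to the copies of points and to the vertices $x^0$. There are at most $(k+1)b\le b'$ vertices of the latter two kinds, so $kb'\le w'(V)\le 2kb'$.

Take an optimal induced matching in every copy of $H$, the same in each, and let $S$ be the set of their sites. Add to $S$ the points not dominated by $S$, and the vertices $x^0$ with $K_x\cap S=\emptyset$. The resulting set is dominating, and each member of $S$ has its partner as a private vertex. Every minimal dominating subset therefore contains $S$, which gives $\Gamma_{w'}(G)\ge kb'\,\mathrm{im}_w(H)$.

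Now let $D$ be irredundant. Its sites that have a point as a private vertex define an induced matching in each copy of $H$, so they weigh at most $kb'\,\mathrm{im}_w(H)$. Any other site of $D$ has a private vertex in its own clique, and is thus the only member of $D$ in that clique. These sites weigh at most $b'$ in total, and so do the members of $D$ that are not sites. □

## 3. A polynomial-time reduction to the MWIS problem

For positive integers $k,r$ and a real $c>0$, we say that $\mathrm{Gap}(k,c,r)$ holds if a polynomial-time algorithm maps each 3-CNF formula to a $k$-system $H$, with polynomially bounded common denominator, such that:

- $\mathrm{im}_w(H)\ge c$ if the formula is satisfiable;
- $\mathrm{im}_w(H)\le 1/r$ otherwise.

Mapping every formula to a single edge shows that $\mathrm{Gap}(1,1,1)$ holds. The following lemma amplifies any gap.

**Lemma 3.1.** *Let $\theta(d)\doteq\lfloor d^2/(53\ln d)\rfloor$. There is an absolute constant $d_0$ such that, for every integer $d\ge d_0$,*
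$$\mathrm{Gap}(k,c,r)\quad\text{implies}\quad \mathrm{Gap}\big(dk+d^2r,\;c/9,\;\theta(d)\,r\big).$$

If the quotient $k/r$ is at most $d$ before an application of the lemma, it is $O(\log d)$ afterwards. Each application thus replaces this quotient by its logarithm, at the cost of a constant factor in $c$. This leads to the main result.

**Theorem 3.2.** *There is a constant $C$ such that the following holds for every sufficiently large fixed $k$. Given a $k$-degenerate graph $G=(V,E)$ with positive integer weights written in unary, it is NP-hard to distinguish between*

(i) $\Gamma_w(G)\ge 2^{-C\log^*k}\,w(V)$, *and*

(ii) $\mathrm{IR}_w(G)\le C\,w(V)/k$.

*In particular, the MWIS and WUDS problems on $k$-degenerate graphs are NP-hard to approximate within $k/2^{O(\log^*k)}$.*

*Proof.* We may take $d_0$ to be an integer so large that every integer $d\ge d_0$ satisfies
$$\theta(d)\ge \frac{d^2}{100\ln d},\qquad \theta(d+1)\le2\theta(d),\qquad \lceil 200\ln d\rceil<d.$$
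Set $e_1\doteq k$ and $e_{i+1}\doteq\max\{d_0,\lceil200\ln e_i\rceil\}$. Let $t\ge2$ be the first index with $e_t=d_0$. Then $t=O(\log^*k)$, and
$$\rho\doteq\prod_{i=2}^t\theta(e_i)\le e_2^{2t}=k^{o(1)}.$$
For large $k$ we have $2d_0\theta(d_0)\rho\le k<2d_0\theta(k)\rho$. Hence there is an integer $d_1\in[d_0,k]$ with
$$\frac{k}{4d_0}<\theta(d_1)\rho\le \frac{k}{2d_0}.$$
Put $d_i\doteq e_i$ for $i\ge2$.

Starting from $k_0=r_0=1$, apply Lemma 3.1 successively with $d_1,\dots,d_t$. We obtain $\mathrm{Gap}(k_i,9^{-i},r_i)$, where $k_i=d_ik_{i-1}+d_i^2r_{i-1}$ and $r_i=\theta(d_i)r_{i-1}$. We have $k_0\le d_1r_0$, and $k_{i-1}\le d_ir_{i-1}$ implies
$$k_i\le2d_i^2r_{i-1}\le200(\ln d_i)\,r_i\le d_{i+1}r_i.$$
Since $d_{t+1}=d_0$ and $r_t=\theta(d_1)\rho$, it follows that $k_t\le k/2$ and $r_t>k/(4d_0)$.

Finally, apply Lemma 2.2 with $\lfloor k/2\rfloor$ in place of $k$. Satisfiable formulas give $\Gamma_w(G)\ge 9^{-t}w(V)/2$, and unsatisfiable ones give $\mathrm{IR}_w(G)\le(4d_0+6)\,w(V)/k$. □

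The rest of this section proves Lemma 3.1. We use the long-code method of [13], which is also the basis of [2, 6], and two known theorems.

A *unique game* consists of a bipartite multigraph with sides $A$ and $B$, and a permutation $\pi_e$ of $[R]\doteq\{1,\dots,R\}$ for each edge $e$. A labeling $\lambda:A\cup B\to[R]$ *satisfies* the edge $e=uv$, where $u\in A$, if $\pi_e(\lambda(u))=\lambda(v)$. The *value* of the game is the largest fraction of edges satisfied by a labeling. The next result follows from the 2-to-2 Games Theorem and is unconditional.

**Theorem 3.3** (Bhangale and Khot [6]). *For every $\delta>0$ there are an integer $R$ and a polynomial-time reduction from 3-SAT to unique games with $R$ labels, regular on the side $A$, with the following properties. If the formula is satisfiable, some labeling satisfies all edges incident with a set $A'\subseteq A$ of size at least $(\frac12-\delta)|A|$. Otherwise, the value is at most $\delta$.*

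For a multilinear polynomial $Q(z)=\sum_{S\subseteq[R]}\hat Q(S)z^S$, where $z^S\doteq\prod_{i\in S}z_i$, define
$$\mathrm{Inf}_i(Q)\doteq\sum_{S\ni i}\hat Q(S)^2,\qquad \mathcal E(Q)\doteq\sum_S2^{|S|}\hat Q(S)^2.$$
The numbers $\mathrm{Inf}_i(Q)$ are the *influences* of $Q$. Both $\mathrm{Inf}_i$ and $\mathcal E$ are convex, and $\sum_i\mathrm{Inf}_i(Q)\le\mathcal E(Q)$.

**Theorem 3.4** (Invariance principle; [15] and [11, Section 3]). *Fix a finitely supported distribution on $[-1,1]^2$ with mean zero, a Lipschitz function $\Psi:\mathbb R^2\to\mathbb R$, and $C_0,\varepsilon>0$. There is $\tau>0$, independent of $R$, with the following property. Let $(\xi_i,\eta_i)$, $i\in[R]$, be independent samples of this distribution, and let $(\xi'_i,\eta'_i)$ be independent Gaussian vectors with the same mean and covariance. If $\mathcal E(Q)\le C_0$ and all influences of $Q$ are at most $\tau$, then*
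$$\big|\mathbb E\,\Psi(Q(\xi),Q(\eta))-\mathbb E\,\Psi(Q(\xi'),Q(\eta'))\big|\le\varepsilon.$$

This form follows from the one for bounded degree: discarding the terms of degree greater than $j$ changes each evaluation of $Q$ by at most $(C_02^{-j})^{1/2}$ in $L^2$.

A *random word* $a\in\{-1,0,1\}^R$ is obtained from a uniform $z\in\{-1,1\}^R$ by *erasure*, that is, by replacing each entry with zero independently with probability $1/2$. For $J\subseteq[R]$, let $a^J$ be $a$ with the entries in $J$ negated. In the next two lemmas, $J$ contains each element of $[R]$ independently with probability $1/d$.

**Lemma 3.5.** *For every sufficiently large $d$ there is $\tau>0$, independent of $R$, with the following property. Suppose that $0\le Q\le d^3$ on $\{-1,1\}^R$, that $\mathcal E(Q)\le d^6$, and that all influences of $Q$ are at most $\tau$. Then a random word $a$ satisfies*
$$\Pr\big[Q(a^J)>2Q(a)+1\big]\le d^{-6}/2.$$

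*Proof.* We first prove a Gaussian version. Let $\bar Q\doteq\min\{d^3,\max\{0,Q\}\}$ on $\mathbb R^R$. Let $g_0,g_1,g_2$ be independent standard Gaussian vectors, and put
$$q(x)\doteq\mathbb E\,\bar Q\big((x+g_0)/\sqrt2\big).$$
Differentiating the Gaussian density in the direction of a unit vector $v$ gives
$$\partial_vq(x)=\mathbb E\big[\bar Q\big((x+g_0)/\sqrt2\big)\langle g_0,v\rangle\big].$$
Split this expectation according to whether $|\langle g_0,v\rangle|$ exceeds $\beta\doteq\sqrt{6\ln d}$. We get
$$|\partial_vq(x)|\le\beta q(x)+d^3e^{-\beta^2/2}\le\beta(1+q(x)).$$
Thus $\psi\doteq\ln(1+q)$ is $\beta$-Lipschitz.

Define
$$g\doteq\sqrt{1-1/d}\,g_1+g_2/\sqrt d,\qquad h\doteq\sqrt{1-1/d}\,g_1-g_2/\sqrt d.$$
For fixed $g_1$, the difference $\psi(h)-\psi(g)$ is an odd function of $g_2$, so it has mean zero. It is also $(2\beta/\sqrt d)$-Lipschitz in $g_2$. If $q(h)>2q(g)+\frac12$, this difference exceeds $\ln\frac32$. The Gaussian concentration inequality [7, Theorem 5.6] therefore gives, for large $d$,
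$$\Pr\big[q(h)>2q(g)+\tfrac12\big]\le\exp\Big(-\frac{d\ln^2(3/2)}{48\ln d}\Big)\le d^{-6}/4.\tag{3.1}$$

Now fix $d$, and let $o(1)$ denote quantities that tend to zero with $\tau$, uniformly in $Q$ and $R$. Apply Theorem 3.4 to uniform signs and to the distance from the interval $[0,d^3]$. It gives $\mathbb E|Q(g_0)-\bar Q(g_0)|=o(1)$. By multilinearity, $Q(x/\sqrt2)=\mathbb E\,Q((x+g_0)/\sqrt2)$. Hence
$$\mathbb E\,|Q(g/\sqrt2)-q(g)|=o(1),$$
and the same holds for $h$.

The pairs $(a_i,a^J_i)$ have the same mean and covariance as the coordinate pairs of $(g/\sqrt2,h/\sqrt2)$. Let $\Psi(s,t)\doteq\min\{1,\max\{0,2t-4s-1\}\}$. A second application of Theorem 3.4 yields
$$\Pr\big[Q(a^J)>2Q(a)+1\big]\le\mathbb E\,\Psi(Q(a),Q(a^J))\le\mathbb E\,\Psi(q(g),q(h))+o(1).$$
The last expectation is at most $d^{-6}/4$ by (3.1). □

Consider a unique game that is regular on $A$. A *position* is an element of $P\doteq A\times\{-1,0,1\}^R$. We give $P$ the distribution of a uniform vertex together with an independent random word, and $\langle\cdot,\cdot\rangle$ now denotes the corresponding inner product of functions on $P$. For $p=(u,a)$, write $p^J\doteq(u,a^J)$. A *step* from $p$ is performed as follows:

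1. Replace the zeros of $a$ by independent uniform signs, obtaining $z$.
2. Choose a uniform edge $e=uv$ at $u$, and define $z'$ by $z'_{\pi_e(i)}=z_i$.
3. Choose a uniform edge $e'=u'v$ at $v$, and define $z''$ by $z''_i=z'_{\pi_{e'}(i)}$.
4. Obtain $a'$ from $z''$ by erasure, and move to $p'=(u',a')$.

Let $Wf(p)\doteq\mathbb E f(p')$. If $p$ is a random position, then $p$ and $p'$ are independent and identically distributed given $(v,z')$. Consequently,
$$\langle f,Wf'\rangle=\langle f',Wf\rangle\qquad\text{and}\qquad\langle f,Wf\rangle\ge(\mathbb Ef)^2.\tag{3.2}$$

**Lemma 3.6.** *For every sufficiently large $d$ there is $\delta\in(0,1/18]$, independent of $R$, with the following property. If the game has value at most $\delta$, then every $f:P\to[0,d^3]$ satisfies*
$$\Pr_{p,J}\big[Wf(p^J)>2\,Wf(p)+1\big]\le d^{-6}.$$

*Proof.* For $u\in A$, let $F_u$ be the multilinear polynomial whose value at $z\in\{-1,1\}^R$ is the mean of $f(u,a)$ over the erasures $a$ of $z$. Since $\mathbb E[z^S\mid a]=a^S$, we have $\hat F_u(S)=\mathbb E[f(u,a)a^S]$. The functions $2^{|S|/2}a^S$ of a random word are orthonormal, so Bessel's inequality gives $\mathcal E(F_u)\le d^6$.

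For $v\in B$, let $F_v$ be the average, over the edges $e=uv$ at $v$, of $F_u$ with each variable $i$ renamed $\pi_e(i)$. For $u\in A$, let $Q_u$ be the average, over the edges $e=uv$ at $u$, of $F_v$ with each variable $\pi_e(i)$ renamed $i$. By convexity, all these polynomials satisfy $\mathcal E\le d^6$ and take values in $[0,d^3]$ on $\{-1,1\}^R$. By multilinearity, $Wf(u,a)=Q_u(a)$.

Take $\tau$ from Lemma 3.5, and let $\gamma$ be the fraction of vertices $u\in A$ for which $Q_u$ has an influence greater than $\tau$. Label each such $u$ by the corresponding coordinate $i$. Convexity gives
$$\mathbb E_{e=uv}\,\mathrm{Inf}_{\pi_e(i)}(F_v)>\tau.$$
Label each $v\in B$ at random, choosing each $j$ with probability at least $\mathrm{Inf}_j(F_v)/d^6$. The expected fraction of satisfied edges is at least $\gamma\tau/d^6$. With $\delta\doteq\min\{1/18,\tau d^{-12}/2\}$, it follows that $\gamma\le d^{-6}/2$. Lemma 3.5 applies to all the other vertices $u$, which completes the proof. □

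We can now prove the amplification lemma. Each site and each point will carry a position. A site at $p$ is offered partners at positions $p^J$, and is blocked by matched points one step from $p$. A good labeling of the game keeps the two kinds of points apart. When there is none, Lemma 3.6 and (3.2) show that a heavy matching would block its own sites.

*Proof of Lemma 3.1.* Given a formula, let $H$ be the system provided by $\mathrm{Gap}(k,c,r)$. For the same formula, take the game of Theorem 3.3, with $\delta$ as in Lemma 3.6. Put $L\doteq d^3$ and $m\doteq d^2r$.

**The construction.** A *cell* is a pair $\omega=(p,\kappa)\in\Omega\doteq P\times[d]^R$. Let $\mu(\omega)$ be its probability when $p$ is a random position and $\kappa$ is uniform and independent of $p$. For $j\in[d]$, put
$$\omega^j\doteq(p^{\kappa^{-1}(j)},\kappa).$$
The map $\omega\mapsto\omega^j$ is an involution that preserves $\mu$.

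A *block* has sites $\Omega\times X$ and points $\Omega\times Y$, with weights $\mu(\omega)w(x)$ and $\mu(\omega)w(y)$. It joins $(\omega,x)$ to $(\omega^j,y)$ for every $j\in[d]$ and every edge $xy$ of $H$. A block is thus a $dk$-system.

The new system $H^+$ has $L$ layers, built in order. Layer $\ell$ consists of $n_\ell$ disjoint blocks, with all weights divided by $Ln_\ell$. Suppose that the layers before $\ell$ have been built. A *probe* from a position $p$ chooses $\ell'\in[L]$ uniformly, and returns nothing if $\ell'\ge\ell$. Otherwise it chooses, independently:

- a uniform block of layer $\ell'$;
- a step from $p$ to a position $p'$;
- a uniform $\kappa'\in[d]^R$;
- a point $y\in Y$, with probability $w(y)$.

It then returns the point $((p',\kappa'),y)$ of the chosen block.

We perform probes using a uniform seed from a set $\Sigma_\ell$ of polynomial size that does not depend on $p$. All choices can be made exactly in this way, except that of the edge $e'$ in a step. For that choice, we take a uniform integer between $1$ and the number of edges of the game, and reduce it modulo the degree of $v$. This creates no new outcome, and every outcome keeps at least half of its probability.

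For each sequence in $\Sigma_\ell^m$, layer $\ell$ contains $t_\ell$ blocks. In these blocks, every site with position $p$ is joined to the points returned by the $m$ probes from $p$ with the given seeds. We call these edges *probe edges*, and the others *block edges*. We take $t_1\doteq1$ and, for $\ell>1$, we let $t_\ell$ be $m$ times a common denominator of the weights in the earlier layers. Then
$$\text{the site of a probe edge weighs at most }1/m\text{ times its point.}\tag{3.3}$$
Hence $H^+$ is a $(dk+m)$-system. Since $L$, $m$ and $R$ are constants, it has polynomial size and a polynomially bounded common denominator, and is built in polynomial time.

**Satisfiable formulas.** Let $\lambda$ and $A'$ be as in Theorem 3.3, and let $M$ be an induced matching of $H$ of weight at least $c$. In every block, consider the cells $\omega=((u,a),\kappa)$ with $u\in A'$, and select:

- the sites $(\omega,x)$ with $a_{\lambda(u)}=-1$ and $x$ covered by $M$;
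- the points $(\omega,y)$ with $a_{\lambda(u)}=1$ and $y$ covered by $M$.

A block edge between selected vertices must have $j=\kappa(\lambda(u))$ and $xy\in M$. These edges form a perfect matching of the selected vertices.

Suppose that a step from the position of a selected site ends at $(u',a')$ with $u'\in A'$. Both edges used by the step are satisfied, so $a'_{\lambda(u')}\in\{-1,0\}$. Hence no probe edge joins two selected vertices. We have found an induced matching of weight at least $(\frac12-\delta)\cdot\frac14\cdot c\ge c/9$.

**Unsatisfiable formulas.** Take an induced matching of $H^+$. By (3.3), its probe edges weigh at most $1/m$ in total. Let $M$ consist of its block edges, and assign to each of them one index $j$ that produces it.

In a given block, the edges of $M$ with index $j$ and site in cell $\omega$ project to an induced matching of $H$. This matching has weight at most $1/r$. Let $s_\ell(\omega,j)\in[0,1]$ be $r$ times its average weight over the blocks of layer $\ell$. Define
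$$f_\ell(p)\doteq\mathbb E_\kappa\sum_{j=1}^ds_\ell\big((p,\kappa)^j,j\big)\in[0,d],\qquad
\Lambda_\ell\doteq W\Big(\frac{d^2}{L}\sum_{\ell'<\ell}f_{\ell'}\Big).$$
Since $\omega\mapsto\omega^j$ is a measure-preserving involution, every function $h$ on $P$ satisfies
$$\langle f_\ell,h\rangle=\sum_{j=1}^d\mathbb E_{p,\kappa}\Big[s_\ell\big((p,\kappa),j\big)\,h\big(p^{\kappa^{-1}(j)}\big)\Big].\tag{3.4}$$
Put $\bar f\doteq\frac1L\sum_\ell f_\ell$ and $\nu\doteq\mathbb E\bar f$. Taking $h=1$ shows that $M$ has weight $\nu/r$.

The edges of $M$ have distinct points, and $w(y)\ge w(x)$ on every edge of $H$. Therefore a probe that has chosen $\ell'<\ell$ and $p'$ returns a point covered by $M$ with probability at least $f_{\ell'}(p')/r$. Overall, a probe from $p$ for layer $\ell$ does so with probability at least
$$\frac1{2Lr}\sum_{\ell'<\ell}Wf_{\ell'}(p)=\frac{\Lambda_\ell(p)}{2m}.$$
If this happens for one of the $m$ seeds of a block, then $M$ covers no site with position $p$ in that block. The seeds of a uniform block of layer $\ell$ are independent, so
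$$s_\ell\big((p,\kappa),j\big)\le e^{-\Lambda_\ell(p)/2}.\tag{3.5}$$

We now estimate (3.4) for $h=\Lambda_\ell\le d^3$. For each $j$, the set $J=\kappa^{-1}(j)$ has the distribution required in Lemma 3.6. There are three kinds of terms:

- Those with $\Lambda_\ell(p^J)>2\Lambda_\ell(p)+1$ contribute at most $d\cdot d^{-6}\cdot d^3=d^{-2}$, by Lemma 3.6.
- Those with $\Lambda_\ell(p)>12\ln d$ have $s_\ell\le d^{-6}$ by (3.5), so they also contribute at most $d^{-2}$.
- All others have $\Lambda_\ell(p^J)\le25\ln d$, so they contribute at most $25(\ln d)\,\mathbb Ef_\ell$.

Averaging over the layers gives
$$\frac1L\sum_\ell\langle f_\ell,\Lambda_\ell\rangle\le25\nu\ln d+2d^{-2}.$$
On the other hand, (3.2) and $Wf_\ell\le d$ give
$$\frac1L\sum_\ell\langle f_\ell,\Lambda_\ell\rangle
=\frac{d^2}2\Big(\langle\bar f,W\bar f\rangle-\frac1{L^2}\sum_\ell\langle f_\ell,Wf_\ell\rangle\Big)
\ge\frac{d^2}{2}\Big(\nu^2-\frac{d\nu}{L}\Big)=\frac{d^2\nu^2-\nu}{2}.$$
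Thus $\zeta\doteq d^2\nu$ satisfies $\zeta^2\le(50\ln d+1)\zeta+4$, and so $\zeta\le50\ln d+2$. The original matching has weight at most
$$\frac\nu r+\frac1m=\frac{\zeta+1}{d^2r}\le\frac{53\ln d}{d^2r}\le\frac1{\theta(d)\,r}.\qquad\square$$

## 4. An approximation algorithm for the UIS problem

The construction above attaches many light sites to a few points of very large degree. We now show that both the weights and the large degrees are needed, unless $\mathrm{NP}=\mathrm{RP}$.

The algorithms of [4, 14] for induced matchings have ratios linear in the maximum degree $\Delta$. Our comparison requires a saving that outgrows $2^{O(\log^*\Delta)}$, which the next theorem provides.

**Theorem 4.1.** *Fix a sufficiently large $\Delta$, and let $K$ be the largest integer with $K^{4K^2}\le\Delta$. There is a randomized polynomial-time algorithm with ratio $16\Delta/K$ for $\mathrm{im}_w$ on bipartite graphs of maximum degree at most $\Delta$. Applied to $H_G$, this gives ratio $O(\Delta\sqrt{\log\log\Delta/\log\Delta})$ for the MWIS problem on graphs of fixed maximum degree $\Delta$.*

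We first derive its consequences.

**Corollary 4.2.** *For every sufficiently large fixed $k$, the UIS problem on $k$-degenerate graphs has a randomized polynomial-time algorithm with ratio $O(k(\log\log k/\log k)^{1/4})$.*

*Proof.* Let $t\doteq\lceil(\log k/\log\log k)^{1/4}\rceil$, and let $V_0$ be the set of vertices of degree greater than $2kt$. Since $|E|\le k|V|$, we have $|V_0|\le|V|/t$. Return the larger of the stable set of Lemma 2.1(a) and the set obtained from Theorem 4.1 in $G-V_0$.

If $\mathrm{IR}(G)\le2|V|/t$, the first set gives ratio $2(k+1)/t$. Otherwise, Lemma 2.1(b) gives $\mathrm{IR}(G-V_0)\ge\mathrm{IR}(G)/2$, and the second set gives ratio $O(kt/t^2)=O(k/t)$. □

**Corollary 4.3.** *For a problem $\Pi$, let $\rho_\Pi(k)$ be the infimum of the ratios of its randomized polynomial-time algorithms on $k$-degenerate graphs. If $\mathrm{NP}\ne\mathrm{RP}$, then, as $k\to\infty$,*
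$$\rho_{\mathrm{MWIS}}(k)\ge(\log k)^{1/4-o(1)}\rho_{\mathrm{UIS}}(k)
\qquad\text{and}\qquad
\rho_{\mathrm{MWIS}}(k)\ge(\log k)^{1-o(1)}\rho_{\mathrm{MWSS}}(k).$$

*Proof.* An algorithm with ratio $\rho$ returns weight at least $\mathrm{IR}_w(G)/(2\rho)$ with probability at least $1/(2\rho)$. If $\rho<k/(2C\cdot2^{C\log^*k})$, it distinguishes the two cases of Theorem 3.2 with one-sided error. Hence $\rho_{\mathrm{MWIS}}(k)\ge k/(\log k)^{o(1)}$. Compare this with Corollary 4.2 and with the ratio $O(k\log\log k/\log k)$ of [10]. □

The proof of Theorem 4.1 uses two rounds of sampling, in the spirit of the sunflower arguments of [1], and a local linear program, as is done for stable sets in [3].

Let $H$ be the input graph, and assume that it has no isolated sites. Put $p\doteq K/(4\Delta)$. A *$p$-sample* contains each site independently with probability $p$. Call a site $x$ *easy* if, with probability greater than $1/2$, some point of $N(x)$ has no neighbor other than $x$ in a $p$-sample.

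Plain sampling handles the easy sites. For the others, we build the following random structure. Take independent $p$-samples $S$ and $Z$. The *trace* of a point $y$ is $T(y)\doteq N(y)\cap Z$. The point is *alive* if $N(y)\cap S=\emptyset$ and $|T(y)|\le K$. For each site $x$, start with $\sigma(x)\leftarrow\emptyset$ and proceed as follows:

- While $|\sigma(x)|<K$ and some alive neighbor of $x$ has a nonempty trace disjoint from $\sigma(x)$, add to $\sigma(x)$ a uniform element of one such trace.
- At the end, discard $x$ unless $\sigma(x)$ meets the trace of every alive neighbor of $x$.

An edge $xy$ is *tied* if $x$ is not discarded, $y$ is alive, and $\sigma(x)\subseteq T(y)$. In that case $\sigma(x)\neq\emptyset$. By construction,
$$\text{if }xy\text{ and }x'y'\text{ are tied and }x\text{ is adjacent to }y',\text{ then }\sigma(x)\cap T(y')\ne\emptyset.\tag{4.1}$$

**Lemma 4.4.** *If $x$ is not easy, each edge $xy$ is tied with probability at least $\eta\doteq(2K)^{-K}/4$.*

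*Proof.* The event $N(y)\cap S=\emptyset$ has probability at least $(1-p)^\Delta\ge2^{-K}$. Condition on it. The set $S'\doteq(S-N(y))\cup T(y)$ is still distributed as a $p$-sample. Since $x$ is not easy, with probability at least $1/2$ every point of $N(x)$ has a neighbor in $S'$. By Markov's inequality, $|T(y)|>K$ has probability at most $1/4$.

Hence, with conditional probability at least $1/4$, the point $y$ is alive and $T(y)$ meets the trace of every alive neighbor of $x$. In that case, each element added to $\sigma(x)$ lies in $T(y)$ with conditional probability at least $1/K$. All of them do so with probability at least $K^{-K}$. When they do, $x$ is not discarded, because the loop ends either with all traces met or with $\sigma(x)=T(y)$. □

*Proof of Theorem 4.1.* The algorithm runs the three procedures below and returns the heaviest matching found. Let $M^*$ be an optimal induced matching, of weight $\mathrm{OPT}$. It suffices to show that one of the outputs has expected weight at least $K\,\mathrm{OPT}/(16\Delta)$.

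**First procedure.** Sample the sites, and match each sampled site to a neighbor that has no other sampled neighbor, if there is one. This gives an induced matching. Do this once with sampling probability $1/\Delta$ and once with probability $p$.

The first output has expected weight at least $w(X)/(e\Delta)$, which suffices if $\mathrm{OPT}\le w(X)/K$. The second covers each easy site with probability at least $p/2$, which suffices if the easy sites weigh at least $\mathrm{OPT}/2$. We may therefore assume that $\mathrm{OPT}>w(X)/K$ and, by Lemma 4.4, that the tied edges of $M^*$ have expected weight at least $\eta\,\mathrm{OPT}/2$.

For a nonempty $\sigma\subseteq Z$, let $Y_\sigma$ be the set of alive points whose traces contain $\sigma$. Then $|Y_\sigma|\le\Delta$, and each point lies in at most $2^K$ of these sets. Put $s\doteq2^KK^2/\eta$. Call $\sigma$ *large* if $|Y_\sigma|\ge s$, and *small* otherwise. A tied edge $xy$ is called large or small according to $\sigma(x)$. One of these two kinds of edges of $M^*$ has expected weight at least $\eta\,\mathrm{OPT}/4$.

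**Second procedure.** For each large $\sigma$, consider the subgraph induced by $Y_\sigma$ and the undiscarded sites with $\sigma(x)=\sigma$. It has at most $\Delta^2$ edges, all tied. Compute an optimal induced matching $M_\sigma$ of it by exhaustive search.

Select each large $\sigma$ independently with probability $q\doteq K/(2\eta\Delta)\le1$. Output the edges $xy\in M_\sigma$ such that $\sigma$ is selected and no other selected set meets $T(y)$. By (4.1), they form an induced matching.

An element of $Z$ has at most $\Delta$ neighbors, so it lies in at most $2^K\Delta/s$ large sets. Thus at most $K2^K\Delta/s=1/(2q)$ large sets meet $T(y)$, and each edge of each $M_\sigma$ is output with probability at least $q/2$. Moreover, the matchings $M_\sigma$ together weigh at least as much as the large edges of $M^*$. If the latter have expected weight at least $\eta\,\mathrm{OPT}/4$, the output has expected weight at least
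$$q\eta\,\mathrm{OPT}/8=K\,\mathrm{OPT}/(16\Delta).$$

**Third procedure.** Each site $x$ incident with a small edge chooses one such edge $xy_x$ uniformly, out of fewer than $s$. Let $F$ be the graph on these sites in which distinct $x,x'$ are adjacent if $xy_{x'}$ or $x'y_x$ is an edge of $H$. The stable sets of $F$ correspond to induced matchings of $H$. If the small edges of $M^*$ have expected weight at least $\eta\,\mathrm{OPT}/4$, then
$$\mathbb E\,\alpha_w(F)\ge\frac{\eta\,\mathrm{OPT}}{4s}\ge\frac{\eta}{4sK}\,w(X)\ge K^{-3K}w(X),\tag{4.2}$$
because $4sK/\eta=64K^32^K(2K)^{2K}\le K^{3K}$ for large $K$.

For $z\in Z$, let $X_z\doteq\{x\in V(F):z\in T(y_x)\}$. These sets have at most $\Delta^2$ elements, and each vertex of $F$ lies in at least one and at most $K$ of them. By (4.1) and the inclusion $\sigma(x)\subseteq T(y_x)$, every edge of $F$ lies inside some $X_z$.

Maximize $\sum_xw(x)t_x$ subject to the condition that, for each $z$, the vector $(t_x)_{x\in X_z}$ is a convex combination of incidence vectors of stable sets of $F[X_z]$. For fixed $\Delta$, this linear program has polynomial size. Its value is at least $\alpha_w(F)$.

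Independently for each $z$, draw a stable set $I_z\subseteq X_z$ according to the corresponding convex combination. Output the edges $xy_x$ such that $x\in I_z$ for all $z\in T(y_x)$. Their sites form a stable set of $F$, and $xy_x$ is output with probability at least $t_x^K$. Put $t_x\doteq0$ for $x\notin V(F)$. By Jensen's inequality and (4.2), the expected weight of the output is at least
$$\mathbb E\sum_xw(x)t_x^K\ge w(X)\Big(\frac{\mathbb E\sum_xw(x)t_x}{w(X)}\Big)^K\ge K^{-3K^2}w(X)\ge\frac K\Delta\,\mathrm{OPT}.\qquad\square$$

We close with two questions. The factor $2^{O(\log^*k)}$ between Lemma 2.1(a) and Theorem 3.2 comes from the loss of a factor $9$ in each application of Lemma 3.1, and we do not know whether the MWIS problem admits ratio $o(k)$ on $k$-degenerate graphs. It also remains to determine how large a saving over $k$ is possible for the UIS problem.
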